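# Exactly Optimal Dominant-Strategy Mechanisms to Locate a Facility with Insufficient Capacity for Independent Log-Concave Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which truthful mechanism maximizes the expected Social Welfare in the Facility Location Problem with Scarce Resources on a segment, when the number $n$ of agents is fixed. Truthful means deterministic and dominant-strategy incentive compatible. Earlier work optimizes over percentile mechanisms as $n\to\infty$, a limit in which even a mechanism that ignores the reports is optimal.

For one facility and i.i.d. agents with a log-concave density, we prove that a percentile mechanism is exactly optimal among all truthful mechanisms, for every $n$ and every capacity. If the density is also symmetric, the median mechanism is optimal. We give versions for independent agents with different distributions, for agents correlated through a common shift and scale, and for several facilities that are required to stay separated.

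The hypotheses cannot be dropped. For one facility and i.i.d. priors with a unique, nondegenerate, interior optimum, we show that the best Bayesian approximation ratio is $1+\Theta(1/n)$ and compute the constant. Percentile mechanisms attain this constant if and only if an inequality between hazard rates holds, and it fails for some symmetric single-peaked densities. Under the weaker notion of ex post truthfulness, the median can be beaten even for symmetric log-concave densities.

## 1 Introduction

In the Facility Location Problem with Scarce Resources (FLPSR), a designer uses the reports of $n$ agents to place facilities that cannot serve them all [4]. Access is then decided by a First-Come-First-Served (FCFS) game, in which closer agents have precedence.

Auricchio and Zhang [2] studied this problem for agents drawn from a known distribution. For one facility, they showed that a suitable percentile mechanism attains the optimal Social Welfare (SW) per agent as $n\to\infty$.

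This limit does not identify the best mechanism. Opening the facility at the best fixed location, without consulting anyone, has the same limit. Moreover, although [2] states that all truthful one-facility mechanisms are percentile mechanisms, the truthful class is larger. It consists of the generalized medians [4], which may combine the reports with fixed points called *phantoms*. A designer who knows the distribution could hope to use phantoms to correct the sampling noise in a percentile.

**Motivating example.** Let one facility serve half of the agents, and consider two densities on $[0,1]$:
$$f(x)=6x(1-x),\qquad \tilde f(x)=5\big(1+8|x-\tfrac12|\big)^{-2}.$$
Both are symmetric and single-peaked, so the limit theory of [2] recommends the median for both. Call *regret* the expected loss of total utility with respect to the best location in hindsight. The values below are limits as $n\to\infty$, computed in Example 1.

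Under $\tilde f$, the fixed location $\frac12$ has regret $0.0391$ and the median has regret $0.0211$. Now add $n+1$ evenly spaced phantoms on $[\frac17,\frac67]$ and take the median of all $2n+1$ points. This truthful mechanism has regret $0.0195$, and for large $n$ it beats every percentile mechanism.

Under $f$, the median has regret $0.544$. Yet no truthful mechanism improves on it, for any $n$.

This paper explains the difference between the two cases.

**Our Contribution.** Section 3 treats one facility, for every $n$ and every capacity.

- If the agents are i.i.d. and both $F$ and $1-F$ are log-concave, where $F$ is their distribution function, then a percentile mechanism is optimal among all truthful mechanisms. For independent agents with different distributions of this kind, some optimal mechanism still always selects an agent's position (Theorem 2).
- For i.i.d. agents with a symmetric log-concave density, the median is optimal (Theorem 3).
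- The i.i.d. conclusions survive an arbitrary random shift and rescaling of the population (Corollary 1). This addresses a case of the question in [2] about dependent agents.

Section 4 extends the i.i.d. result to any number of facilities, within the class of mechanisms that satisfy the separation constraint used in [2].

Section 5 returns to one facility and i.i.d. agents. Under a regularity condition, we compute the limiting regret of the best truthful mechanism and of the best percentile mechanism, and determine when they coincide (Theorem 5). The gap per agent is $\Theta(1/n)$, whereas [2] reports $O(1/\sqrt n)$ on the basis of experiments. We also show that exact optimality fails if truthfulness is weakened to ex post truthfulness (Theorem 6).

Proofs are in the Appendix.

**Related Work.** Aziz, Chan, Lee and Parkes [4] introduced the one-facility model. They proved that its truthful mechanisms are the generalized medians of Moulin [12] and of Border and Jordan [6]. They also proved that the median is worst-case optimal for capacities up to about $n/2$. Auricchio, Clough and Zhang [1] extended the model to several facilities and introduced Equilibrium Stability.

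Percentile mechanisms come from [14]. Their asymptotic Bayesian optimality is proved in [3] without capacities and in [2] for one facility with scarce capacity. We know of no earlier result on exact Bayesian optimality for the FLPSR.

The closest work in method is that of Gershkov, Moldovanu and Shi [8]. They find welfare-maximizing voting rules by optimizing over phantoms, and we follow this approach. Their agents have private values, and their optimal majority threshold generally varies with the alternative. Here an agent's utility depends on the positions of the others, and a constant threshold turns out to be optimal.

Theorem 1 plays the role of Myerson's virtual values [13]. The role of hazard rates resembles the one they have in money burning [9], where they make the monotonicity constraint bind everywhere. Our condition on $F$ is the bi-log-concavity of Dümbgen, Kolesnyk and Wilke [7]. The best location in hindsight is the least trimmed absolute deviations estimator, whose asymptotics were studied by Tableman [15]. The quadratic expansion behind Theorem 5 is of a standard kind in that literature.

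## 2 Preliminaries

**The FLP with Scarce Resources.** The agents have positions $\vec x\in[0,1]^n$, with order statistics $x_{(1)}\le\dots\le x_{(n)}$. There are $m$ facilities with positive integer capacities $k_h$, where $\sum_h k_h<n$.

Given locations $\vec y\in[0,1]^m$, each agent $i$ chooses a facility $s_i$. Facility $h$ admits the $k_h$ closest agents among those who chose it, breaking ties by a priority order. The utility $u_i$ is $1-|x_i-y_h|$ if $i$ is admitted at $h$, and $0$ otherwise. The SW is the sum of the utilities, and we do not divide it by $n$.

Let $C_k(y)$ be the sum of the $k$ smallest distances $|x_i-y|$. For one facility of capacity $k$ we write $C=C_k$, so that $SW=k-C(y)$. Set $\varepsilon_r(y)=1$ if the $r$-th closest agent to $y$ lies on its left, and $\varepsilon_r(y)=-1$ otherwise. If the positions are distinct, then for all but finitely many $y$,
$$C_k'(y)=\varepsilon_1(y)+\dots+\varepsilon_k(y).\tag{1}$$
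We write $S(y)=\{i:x_i\le y\}$ and $N(y)=|S(y)|$.

**Bayesian Mechanism Design.** A mechanism is a map $M:[0,1]^n\to[0,1]^m$. It is *truthful* if
$$\max_{s_i}u_i\big(\vec x,M(x_i,\vec z_{-i});s_i,\vec s_{-i}\big)\ \ge\ \max_{s_i}u_i\big(\vec x,M(x_i',\vec z_{-i});s_i,\vec s_{-i}\big)$$
for all agents $i$, positions $\vec x$, misreports $x_i'$, reports $\vec z_{-i}$ and choices $\vec s_{-i}$ of the others, and priority orders. It is *ex post truthful* if this is required only for $\vec z_{-i}=\vec x_{-i}$.

The first notion is the dominant-strategy notion of [4], and it is the one that [2] describes in words. The inequality displayed in [2] corresponds to the second, which we examine in Section 5.2.

A *generalized median* is a map
$$M_a(\vec x)=\min_{S\subseteq[n]}\max\big(\{a_S\}\cup\{x_i:i\in S\}\big),\tag{2}$$
whose phantoms $a_S\in[0,1]$ satisfy $a_T\le a_S$ whenever $S\subseteq T$. Directly from the definition,
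$$M_a(\vec x)\le y\iff a_{S(y)}\le y.\tag{3}$$
It is *anonymous* if $a_S$ depends only on $|S|$. In this case it returns the median of the $n$ reports and of $n+1$ phantoms $a_0\ge\dots\ge a_n$.

A *committee mechanism* is a non-constant generalized median with all phantoms in $\{0,1\}$, so it always returns a report. The anonymous committee mechanisms are the *percentile mechanisms* $\mathcal{PM}_j(\vec x)=x_{(j)}$ for $j\in[n]$. The median mechanism has $j=\lceil n/2\rceil$.

For $m=1$, the next lemma is [4, Theorem 3.5]. We include a proof that covers every $m$.

**Lemma 1.** *A mechanism is truthful if and only if each of its $m$ components is a generalized median.*

Given a prior, we call a truthful mechanism *optimal* if no truthful mechanism has a larger expected SW. No lottery over truthful mechanisms can then beat it either.

**Basic Assumptions.** Except in Corollary 1, the positions $X_1,\dots,X_n$ are independent and have densities that are positive on $(0,1)$. Densities are extended by zero outside $[0,1]$. For i.i.d. agents, $\mu$, $f$ and $F$ denote the common law, density and distribution function.

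A distribution is *bi-log-concave* if $\log F$ and $\log(1-F)$ are concave. Every log-concave density gives a bi-log-concave distribution [5]. This covers the uniform law, truncated Gaussian and exponential laws, and Beta laws with both parameters at least $1$. Some multimodal distributions are bi-log-concave as well [7].

## 3 The One Facility Case

Throughout this section, $m=1$ and the integers $1\le k<n$ are arbitrary.

### 3.1 Characterizing the Optimal Mechanism

For $S\subseteq[n]$ and $y\in(0,1)$, define the *conditional slope*
$$v_S(y)=\mathbb E\big[C'(y)\mid S(y)=S\big].$$
It is the expected marginal cost of moving the facility to the right, given which agents lie on its left. In terms of these slopes, the objective splits into one term per phantom.

**Theorem 1.** *Every generalized median satisfies*
$$\mathbb E[C(M_a)]=\mathbb E[C(0)]+\sum_{S\subseteq[n]}\int_0^{a_S}\mathbb P\big(S(y)=S\big)\,v_S(y)\,dy.$$

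The slopes have two monotonicity properties.

**Lemma 2.** *(i) If $S\subseteq T$, then $v_S\le v_T$. (ii) If every agent's distribution is bi-log-concave, then each $v_S$ is non-increasing in $y$.*

By (3), the phantom $a_S$ stops the facility from moving further right while $S$ is the set of agents on its left. Part (ii) says that moving right only becomes more attractive along the way. Hence each term in Theorem 1 is minimized at $a_S=0$ or at $a_S=1$.

The phantoms cannot be chosen separately, however, because they must remain ordered. We therefore round all of them by one rule:
$$b_S=\begin{cases}0&\text{if } a_S=0,\text{ or if } 0<a_S<1\text{ and } v_S(a_S)\ge0,\\ 1&\text{otherwise.}\end{cases}\tag{4}$$

**Lemma 3.** *If every agent's distribution is bi-log-concave, then $M_b$ is a generalized median and $\mathbb E[C(M_b)]\le\mathbb E[C(M_a)]$.*

This gives our main result.

**Theorem 2.** *Let the agents be independent with bi-log-concave distributions. For every $1\le k<n$, some committee mechanism is optimal among all truthful mechanisms. If the agents are also identically distributed, some percentile mechanism is optimal.*

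### 3.2 Computing the Optimal Mechanism

For i.i.d. agents it remains to choose a rank. For $1\le j<n$, let
$$\Delta_j=\mathbb E\big[C(X_{(j+1)})-C(X_{(j)})\big].$$
The best rank $j$ minimizes $\sum_{i<j}\Delta_i$. To compute these increments, set
$$\chi(y,t)=f(y-t)\,\mu([y,y+t])-f(y+t)\,\mu([y-t,y]).$$
Let $Q_{r,j}(y,t)$ be the probability that, among $n-2$ samples of $\mu$, exactly $r$ lie in $[y-t,y+t]$ and exactly $j$ lie in $(-\infty,y]$.

**Lemma 4.** *For i.i.d. agents and $1\le j<n$,*
$$\Delta_j=2kn(n-1)\sum_{r=2}^k\frac1{r(r-1)}\int_{\mathbb R}\int_0^\infty\chi(y,t)\,Q_{r-2,\,j-1}(y,t)\,dt\,dy.$$

For a symmetric log-concave density, $\chi$ is nonnegative to the right of the center and nonpositive to its left. This lets us determine the sign of every increment.

**Theorem 3.** *Let the agents be i.i.d. with a log-concave density that is symmetric about $\frac12$. For every $1\le k<n$, the median mechanism is optimal among all truthful mechanisms.*

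Within this class, the designer gains nothing from knowing the density or the capacity.

### 3.3 Dropping the Independence Assumption

A mechanism that is optimal for every prior in a family is optimal for all their mixtures. As in the asymptotic theory of [3], the best rank is unaffected by shifting and rescaling.

**Corollary 1.** *Suppose that, conditionally on a random state $\omega$, the agents are i.i.d. with a law $\mu_\omega$ supported on a subinterval of $[0,1]$.*

1. *If each $\mu_\omega$ has a log-concave density that is symmetric about some point, the median mechanism is optimal.*
2. *If each $\mu_\omega$ is the image of one bi-log-concave law $\mu$ under an increasing affine map, any percentile mechanism that is optimal for $\mu$ is optimal.*

*Both statements remain true if competing truthful mechanisms may be chosen after observing $\omega$.*

## 4 The Multiple Facilities Case

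Call a mechanism *separated* if the following holds for every input with distinct coordinates in $(0,1)$: the closed interval between any two facilities $h\ne l$ contains at least $k_h+k_l$ agents.

A percentile mechanism now places each facility $h$ at some order statistic $x_{(j_h)}$. It is separated exactly when
$$|j_h-j_l|\ge k_h+k_l-1\qquad\text{for all }h\ne l.\tag{5}$$
This is the wide-gap condition for Equilibrium Stability in [1], which [2] imposes up to rounding.

**Theorem 4.** *Let the agents be i.i.d. with a bi-log-concave distribution, and let $M$ be a separated truthful mechanism. Almost surely, every pure Nash Equilibrium of the FCFS game has*
$$SW=\sum_{h=1}^m\big(k_h-C_{k_h}(M_h)\big).\tag{6}$$
*Moreover, some separated percentile mechanism has expected SW at least as large as that of $M$.*

Thus, whenever separated truthful mechanisms exist, a best one is found by minimizing $\sum_h\mathbb E[C_{k_h}(X_{(j_h)})]$ over the ranks that satisfy (5).

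## 5 The Bayesian Approximation Ratio

We return to one facility. Fix $q\in(0,1)$, let $k=\lfloor qn\rfloor$, and let the agents be i.i.d. with $f$ continuous on $[0,1]$. We no longer assume log-concavity. The regret and the Bayesian approximation ratio of $M$ are
$$\mathrm{Reg}_n(M)=\mathbb E\big[C(M)-\min_yC(y)\big],\qquad \frac{\mathbb E[SW_{opt}]}{\mathbb E[SW_M]}=1+\frac{\mathrm{Reg}_n(M)}{\mathbb E[SW_M]}.$$

### 5.1 Convergence Speed

Following [2], define the radius function $R$ and the limit cost $\mathcal W$ by
$$\mu([y-R(y),y+R(y)])=q,\qquad \mathcal W(y)=\int_{y-R(y)}^{y+R(y)}|x-y|\,d\mu.$$
We call $(\mu,q)$ *regular* if:

- $\mathcal W$ has a unique minimizer $\bar y$;
- the points $y_\pm=\bar y\pm R(\bar y)$ lie in $(0,1)$;
- $\lambda:=\mathcal W''(\bar y)>0$.

Write $p=F(\bar y)$, $f_0=f(\bar y)$ and $f_\pm=f(y_\pm)$. The Appendix shows that $\lambda=2f_0-4f_-f_+/(f_-+f_+)$. Define
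$$\tau=\frac{f_--f_+}{f_-+f_+},\qquad \sigma^2=q+\tau^2q(1-q),\qquad \gamma=\frac q2\Big(\frac{1-\tau}{p}+\frac{1+\tau}{1-p}\Big),$$
$$\theta=\frac{\gamma f_0}{\lambda},\qquad A=\frac{\sigma^2-\gamma^2p(1-p)}{2\lambda},\qquad D=\frac{\lambda\,p(1-p)}{2f_0^2}.$$

**Theorem 5.** *If $(\mu,q)$ is regular, then $A>0$ and*
$$\lim_{n\to\infty}\ \inf_{M\text{ truthful}}\mathrm{Reg}_n(M)=A+D\max\{\theta-1,0\}^2=:\kappa,$$
$$\lim_{n\to\infty}\ \min_{j\in[n]}\mathrm{Reg}_n(\mathcal{PM}_j)=A+D(\theta-1)^2.$$
*The second limit is attained by $j=\lceil np\rceil$. If $\theta<1$, the first is attained by the anonymous generalized median whose phantoms are the projections on $[0,1]$ of*
$$\bar y+\frac{\theta}{(1-\theta)f_0}\Big(p-\frac jn\Big),\qquad j=0,\dots,n.$$
*The fixed location $\bar y$ has limiting regret $\sigma^2/(2\lambda)$. The best Bayesian approximation ratio of a truthful mechanism is*
$$1+\frac{\kappa}{n\,(q-\mathcal W(\bar y))}+o(1/n).$$

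Percentile mechanisms therefore attain the optimal constant if and only if $\theta\ge1$. This condition rearranges to
$$\Big(1-\frac{q}{2p}\Big)\frac{f_0}{f_-}+\Big(1-\frac{q}{2(1-p)}\Big)\frac{f_0}{f_+}\le2.$$
The first summand is the ratio of the values of $f/F$ at $\bar y$ and at $y_-$. The second is the ratio of the values of the hazard rate $f/(1-F)$ at $\bar y$ and at $y_+$. Bi-log-concavity makes each summand at most $1$, in agreement with Theorem 2.

**Example 1.** Let $f$ be symmetric about $\frac12$ and strictly increasing on $[0,\frac12]$. By (7) below, $\mathcal W'(y)$ has the sign of $y-\frac12$. Hence $(\mu,q)$ is regular for every $q$, with
$$\bar y=p=\tfrac12,\qquad \tau=0,\qquad \lambda=2(f_0-f_+),\qquad \theta=\frac{qf_0}{f_0-f_+}.$$
Phantoms improve the limiting regret exactly when $f_+<(1-q)f_0$.

Take $q=\frac12$. For $f(x)=6x(1-x)$ we get $R(\bar y)=\sin\frac{\pi}{18}$, $\theta\approx4.15$ and $\kappa\approx0.544$. For the density $\tilde f$ of the Introduction we get $R(\bar y)=\frac1{12}$, $f_0=5$, $f_+=\frac95$, $\theta=\frac{25}{32}$, $A=\frac5{256}$ and $D=\frac4{125}$. These give the values and the phantoms quoted there.

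### 5.2 Ex Post Truthful Mechanisms

When the others report truthfully, an agent far from the facility may have no chance of being served. Such an agent is indifferent to the outcome, so its report can be used to adjust the rank.

**Theorem 6.** *Let $q<\frac12$, and let $f$ be symmetric about $\frac12$ and strictly increasing on $[0,\frac12]$. For all large $n$ there is an ex post truthful mechanism $M_n$ such that*
$$\lim_{n\to\infty}\mathrm{Reg}_n(M_n)<A+D(\theta-1)^2.$$

If $f$ is also log-concave, these mechanisms eventually beat every truthful mechanism. So dominant strategies are needed in Theorems 2 and 3.

## 6 Conclusions and Future Works

For one facility and i.i.d. bi-log-concave agents, the design problem reduces exactly to the choice of one rank. For symmetric log-concave densities, that rank is the median. For regular priors, a comparison of hazard rates decides whether phantoms lower the limiting regret.

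Our optimality results do not cover facilities that compete for the same agents, or randomized mechanisms that are truthful only in expectation. Theorem 6 also leaves open the best regret achievable by ex post truthful mechanisms.

## Appendix: Proofs

### Proof of Lemma 1

Fix an agent $i$, the reports $\vec z_{-i}$ and a facility $h$. Write $g(t)=M_h(t,\vec z_{-i})$.

*Sufficiency.* If $M_h$ is a generalized median, then $g$ is the projection onto $[g(0),g(1)]$. Hence $y=g(x_i)$ lies between $x_i$ and any location $y'$ that $i$ can obtain by misreporting.

If $y'\ne y$, every agent at least as close to $y$ as $i$ is either located at $x_i$ or strictly closer to $y'$ than $i$. So every agent who precedes $i$ at $y$ also precedes $i$ at $y'$. Since also $|x_i-y'|\ge|x_i-y|$, the utility from choosing $h$ cannot increase. This holds for every $h$.

*Necessity.* Let $M$ be truthful. We claim that $g(t)<t$ implies $g(t')\le g(t)$ for all $t'$.

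Suppose instead that $y=g(t)<t$ and $y'=g(t')>y$, and let $x_i=t$. For each $l\ne h$, place $k_l$ agents at $M_l(t,\vec z_{-i})$, let them choose $l$, and give them priority over $i$. At least $k_h$ other agents remain, and they all choose $h$.

- If $y'>(y+t)/2$, place the remaining agents at $y$. Reporting $t$ gives $i$ utility $0$, while reporting $t'$ gives at least $1-|t-y'|>0$.
- Otherwise, place them at $t$ with lower priority than $i$. Reporting $t$ gives $1-(t-y)$, while reporting $t'$ gives at least $1-(t-y')$.

Both cases contradict truthfulness, which proves the claim. By symmetry, $g(t)>t$ implies $g(t')\ge g(t)$ for all $t'$.

It follows that $g(0)\le g\le g(1)$, that $g(t)<t$ forces $g(t)=g(1)$, and that $g(t)>t$ forces $g(t)=g(0)$. Therefore
$$g(t)=\min\{g(1),\max\{g(0),t\}\}.$$
Apply this identity to each coordinate in turn and distribute $\max$ over $\min$; this is the median decomposition of [10]. We obtain (2), where $a_S$ is the value of $M_h$ at the vector equal to $0$ on $S$ and to $1$ elsewhere. The phantoms are ordered because $g(0)\le g(1)$. ∎

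### Proof of Theorem 1

The function $C$ is Lipschitz, so (3) gives
$$C(M_a)=C(0)+\int_0^1C'(y)\,\mathbf 1\{y<a_{S(y)}\}\,dy.$$
Take expectations, use Fubini's theorem, and condition on $S(y)$. ∎

### Proof of Lemma 2

Given $S(y)=S$, the agents are independent, each conditioned on its own side of $y$. Their distances from $y$ are almost surely distinct.

(i) It suffices to take $T=S\cup\{i\}$ with $i\notin S$. The other $n-1\ge k$ agents have the same joint law under both conditionings. Fix their positions, and let $\varepsilon'_1,\varepsilon_2',\dots$ be their signs in order of distance from $y$. By (1),
$$C'(y)=\varepsilon_1'+\dots+\varepsilon_{k-1}'+e,$$
where $e$ is either $\varepsilon_k'$ or the sign of agent $i$. Thus $e\le\varepsilon_k'$ when $i$ is on the right, and $e\ge\varepsilon_k'$ when $i$ is on the left.

(ii) Let $F_i$ be the distribution function of $X_i$. The conditional probability that $|X_i-y|>d$ equals
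$$\frac{F_i(y-d)}{F_i(y)}\quad\text{if } i\in S,\qquad\qquad \frac{1-F_i(y+d)}{1-F_i(y)}\quad\text{if } i\notin S.$$
By bi-log-concavity, the first expression is non-decreasing in $y$ and the second is non-increasing. We can therefore couple the conditional laws so that, as $y$ grows, all left distances weakly increase and all right distances weakly decrease.

Let $L$ be the number of left agents among the $k$ closest. Then $L\ge\ell$ exactly when the $\ell$-th smallest left distance is below the $(k-\ell+1)$-th smallest right distance, where missing distances count as $+\infty$. Under the coupling, $L$ is thus non-increasing in $y$, and so is $C'(y)=2L-k$. ∎

### Proof of Lemma 3

Let $b_S=0$ and $S\subseteq T$, so that $a_T\le a_S<1$. If $a_T=0$, then $b_T=0$. Otherwise Lemma 2 gives
$$v_T(a_T)\ge v_S(a_T)\ge v_S(a_S)\ge0,$$
and again $b_T=0$. Hence the new phantoms are ordered.

Now compare the terms in Theorem 1. Phantoms already in $\{0,1\}$ do not move. Let $0<a_S<1$.

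- If $v_S(a_S)\ge0$, then $v_S\ge0$ on $(0,a_S]$. Moving the phantom to $0$ removes a nonnegative integral.
- If $v_S(a_S)<0$, then $v_S<0$ on $[a_S,1)$. Moving the phantom to $1$ adds a negative integral. ∎

### Proof of Theorem 2

By Lemmas 1 and 3, every truthful mechanism is weakly improved by a generalized median with phantoms in $\{0,1\}$. If the latter is the constant $0$ or $1$, replace it by $\mathcal{PM}_1$ or $\mathcal{PM}_n$, which weakly shortens every distance. There are finitely many committee mechanisms, so the best of them is optimal.

For i.i.d. agents we first *symmetrize*. Given a permutation $\pi$, let $M^\pi$ be the anonymous generalized median with phantoms $a_j^\pi=a_{\{\pi(1),\dots,\pi(j)\}}$. By (3), it agrees with $M_a$ whenever $x_{\pi(1)}<\dots<x_{\pi(n)}$. The ordering of an i.i.d. sample is uniform and independent of its order statistics. Hence
$$\mathbb E[C(M_a)]=\frac1{n!}\sum_\pi\mathbb E[C(M^\pi)],$$
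and we may assume that $M_a$ is anonymous.

Since $v_S$ depends only on $|S|$, the rounding (4) preserves anonymity. The resulting committee mechanism is therefore a percentile mechanism. ∎

### Proof of Lemma 4

Let $\Delta_j^{(r)}$ be the increment for capacity $r$, so that
$$\Delta_j^{(r)}=\int_{\mathbb R}\mathbb E\big[C_r'(y)\,\mathbf 1\{N(y)=j\}\big]\,dy.$$
Since $C_1$ vanishes at every agent, $\Delta_j^{(1)}=0$. For $r\ge2$, equation (1) gives
$$\frac{C_r'}{r}-\frac{C_{r-1}'}{r-1}=\frac1{r(r-1)}\sum_{i<r}(\varepsilon_r-\varepsilon_i).$$
A summand equals $2$ if the $r$-th closest agent is on the left and the closer one is on the right. It equals $-2$ if the sides are exchanged, and $0$ otherwise.

Choose the identities of these two agents in $n(n-1)$ ways, and let $t$ be the distance of the farther one from $y$. For the farther agent to be the $r$-th closest and for $N(y)=j$ to hold, exactly $r-2$ of the others must lie within distance $t$ of $y$, and exactly $j-1$ must lie to its left. These conditions are the same in both cases. Therefore
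$$\mathbb E\Big[\mathbf 1\{N(y)=j\}\sum_{i<r}(\varepsilon_r-\varepsilon_i)\Big]=2n(n-1)\int_0^\infty\chi(y,t)\,Q_{r-2,\,j-1}(y,t)\,dt.$$
Integrate in $y$ and sum the differences $\Delta_j^{(r)}/r-\Delta_j^{(r-1)}/(r-1)$ over $r=2,\dots,k$. ∎

### Proof of Theorem 3

Translate the line so that $f$ is even. By Theorem 2, it suffices to compare percentile mechanisms. Ranks $j$ and $n+1-j$ have the same expected cost, so it suffices to show that $\Delta_j\ge0$ for $j\ge n/2$.

Put $n'=n-2$ and $J=j-1\ge n'/2$. Reflection gives $\chi(-y,t)=-\chi(y,t)$ and $Q_{r,J}(-y,t)=Q_{r,n'-J}(y,t)$. Each double integral in Lemma 4 thus equals
$$\int_0^\infty\!\!\int_0^\infty\chi(y,t)\big(Q_{r-2,J}(y,t)-Q_{r-2,n'-J}(y,t)\big)\,dt\,dy.$$
We show that both factors are nonnegative for $y\ge0$.

*First factor.* Since $f$ is even,
$$\chi(y,t)=\int_0^t\big[f(t-y)f(t+y-s)-f(t+y)f(t-y-s)\big]\,ds.$$
The points $t-y$ and $t+y-s$ lie between $t-y-s$ and $t+y$, and the two pairs have the same sum. Log-concavity makes the integrand nonnegative.

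*Second factor.* Condition on the distances $d_i$ of the $n'$ samples from $y$. This determines how many lie in $[y-t,y+t]$. Their sides are then independent. Because $f$ is even and unimodal, sample $i$ is on the left with probability
$$\frac{f(y-d_i)}{f(y-d_i)+f(y+d_i)}\ge\frac12.$$
A Bernoulli variable with mean at least $\frac12$ is a mixture of the constant $1$ and a fair coin. Condition further on the number $c$ of constants. The number of left samples is then $c+\mathrm{Bin}(n'-c,\frac12)$, whose law is symmetric and unimodal about $(n'+c)/2\ge n'/2$. The value $J$ is at least as close to this center as $n'-J$, so it is at least as likely. ∎

### Proof of Corollary 1

Fix $\omega$ and let $I$ be the support of $\mu_\omega$. Projecting the output of a generalized median onto $I$ weakly shortens every distance. The result is a generalized median on $I$, with the projected phantoms.

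Rescaling $I$ to $[0,1]$ multiplies all costs by one constant and preserves ranks. By Theorem 3 or Theorem 2, the stated mechanism is therefore at least as good as any truthful mechanism, conditionally on $\omega$. Now integrate over $\omega$. ∎

### Proof of Theorem 4

*The equilibria.* By Lemma 1, each facility is located at an agent or at one of finitely many phantoms. Almost surely, then, no two agents are equidistant from a facility and all distances are below $1$. Let $U_h$ be the set of the $k_h$ agents closest to $y_h$, and let $r_h$ be their largest distance from $y_h$.

These sets are disjoint. Indeed, if $U_h$ and $U_l$ shared an agent, every agent between $y_h$ and $y_l$ would belong to $U_h\cup U_l$. This union would have fewer than $k_h+k_l$ elements, contradicting separation.

Fix a pure equilibrium and consider the facilities in order of increasing $r_h$. Assume that each earlier facility $l$ admits exactly $U_l$. An agent in $U_h$ can secure utility at least $1-r_h>0$ by choosing $h$. It is not admitted at an earlier facility, and its distance from any later facility $l$ exceeds $r_l\ge r_h$. So it is admitted at $h$. Induction proves (6).

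*The rounding.* Apply the symmetrization from the proof of Theorem 2 to all components, with the same permutation. This preserves separation, so by (6) we may assume that $M$ is anonymous.

The set of increasing inputs in $(0,1)^n$ is connected, the components of $M$ are continuous, and two facilities never coincide on this set. We may thus label the facilities so that $M_1<\dots<M_m$ on it.

Set $x_{(0)}=0$ and $x_{(n+1)}=1$, and write
$$M_h=\min_{0\le j\le n}\max\{a_j^h,x_{(j)}\}.$$
Let $\ell_h$ be the number of phantoms of $M_h$ equal to $1$, and let $u_h$ be the number of positive ones. Lemma 3 weakly improves $M_h$ to $x_{(j_h)}$ for some $j_h\in[\ell_h,u_h]$.

We claim that, for $h<l$, the set $[u_h,\ell_l]\cap[n]$ has at least $k_h+k_l$ elements. Choose $\delta\in(0,\frac12)$ so that no phantom lies in $(0,\delta]\cup[1-\delta,1)$. Place $\min\{u_h,n\}$ agents at distinct points of $(0,\delta)$ and the others at distinct points of $(1-\delta,1)$.

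- If $u_h=n+1$, then $M_h$ lies to the right of every agent, contradicting separation. So $u_h\le n$ and $M_h=x_{(u_h)}$.
- If $\ell_l\le u_h$, then $M_l<1-\delta$ and $[M_h,M_l]$ contains at most one agent, again a contradiction. So $\ell_l>u_h$ and $M_l=x_{(\ell_l)}$.

Separation at this input proves the claim.

Since $j_h\le u_h$ and $j_l\ge\ell_l$, the rounded mechanism is separated. Finally, replace rank $0$ by $1$ and rank $n+1$ by $n$. This keeps the same agents between the facilities and weakly lowers the costs. ∎

### Proof of Theorem 5

*Step 1: the limit cost.* By the layer-cake formula,
$$\mathcal W(y)=\int_0^1\big(q-\mu([y-t,y+t])\big)_+\,dt.$$
The same formula, with $k/n$ and the empirical measure, gives $C(y)/n$. Hence $\mathbb E[C(y)]/n\to\mathcal W(y)$. Differentiating under the integral yields
$$\mathcal W'(y)=2F(y)-F(y-R(y))-F(y+R(y)).\tag{7}$$
The formula printed in [2, Theorem 5] has an additional term $2RR'$, which this computation shows to be absent.

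By the implicit function theorem, $R$ is $C^1$ near $\bar y$ with $R'(\bar y)=\tau$. This gives the stated formula for $\lambda$. Since $\mathcal W'(\bar y)=0$, the intervals $[y_-,\bar y]$ and $[\bar y,y_+]$ both have mass $q/2$. Regularity also gives constants $c_1,c_2>0$ such that
$$c_1(y-\bar y)^2\le\mathcal W(y)-\mathcal W(\bar y)\le c_2(y-\bar y)^2\qquad\text{on }[0,1].$$

*Step 2: the empirical cost.* Let $F_n=N/n$, $\mathbb G_n=\sqrt n(F_n-F)$ and $K_n=1+\sup|\mathbb G_n|$. We use two standard facts.

- $\mathbb P(\sup|\mathbb G_n|>t)\le2e^{-2t^2}$ [11]. Hence every moment of $K_n$ is bounded in $n$.
- If $\delta_n\to0$, then $\sup_{|u-w|\le\delta_n}|\mathbb G_n(u)-\mathbb G_n(w)|\to0$ in probability, by Donsker's theorem [16, Chapter 19].

Let $\rho=\rho(y)$ be the distance from $y$ to its $k$-th closest agent, and set
$$e_+=F(y+\rho)-F(y+R(y)),\qquad e_-=F(y-R(y))-F(y-\rho).$$
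These two numbers have the same sign. For almost every $y$, the interval $[y-\rho,y+\rho]$ contains exactly $k$ agents. Together with (1) and (7), this gives
$$\sqrt n\,(e_-+e_+)=\mathbb G_n(y-\rho)-\mathbb G_n(y+\rho)+O(n^{-1/2}),$$
$$\frac{C'(y)-n\mathcal W'(y)}{\sqrt n}=2\mathbb G_n(y)-\mathbb G_n(y-\rho)-\mathbb G_n(y+\rho)+\sqrt n\,(e_--e_+)+O(n^{-1/2}),$$
with absolute constants in the error terms. Since $|e_--e_+|\le|e_-+e_+|$, the second line is bounded in absolute value by $c_0K_n$ for a constant $c_0$.

Put $H_n(t)=C(\bar y+t/\sqrt n)-C(\bar y)$. Integration shows that, whenever $\bar y+t/\sqrt n\in[0,1]$,
$$c_1t^2-c_0K_n|t|\le H_n(t)\le c_2t^2+c_0K_n|t|.\tag{8}$$

Now let $y=\bar y+t/\sqrt n$ with $t$ in a bounded set. Uniformly in $t$, the first identity above gives $\rho\to R(\bar y)$ in probability. By continuity of $f$, we then have $e_--e_+=(\tau+o_P(1))(e_-+e_+)$. Consequently, uniformly on bounded sets,
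$$H_n(t)=Z_nt+\frac\lambda2t^2+o_P(1),\qquad \frac{N(\bar y+t/\sqrt n)-np}{\sqrt n}=B_n+f_0t+o_P(1),\tag{9}$$
where
$$B_n=\mathbb G_n(\bar y),\qquad Z_n=2\mathbb G_n(\bar y)-(1-\tau)\mathbb G_n(y_-)-(1+\tau)\mathbb G_n(y_+).$$

The variable $Z_n$ is the centered, normalized sum of the values $\psi(X_i)$, where
$$\psi=(1-\tau)\mathbf 1_{(y_-,\bar y]}-(1+\tau)\mathbf 1_{(\bar y,y_+]}.$$
Hence $(Z_n,B_n)$ converges in law to a centered Gaussian pair $(Z,B)$ with
$$\mathbb E Z^2=\sigma^2,\qquad \mathbb EB^2=p(1-p),\qquad \mathbb E[ZB]=\gamma\,p(1-p).$$
Thus $Z-\gamma B$ is independent of $B$ and has variance $2\lambda A$. This variance is positive, because $\psi$ is not almost surely constant on $[0,\bar y]$.

*Step 3: the loss of a mechanism.* By (8), the minimizers of $H_n$ are $O(K_n)$ and $|\min H_n|=O(K_n^2)$. By (9), $\min H_n=-Z_n^2/(2\lambda)+o_P(1)$.

For a sequence of mechanisms, set $T_n=\sqrt n(M_n-\bar y)$. If $T_n=O_P(1)$, then
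$$C(M_n)-\min C=\frac\lambda2\Big(T_n+\frac{Z_n}\lambda\Big)^2+o_P(1).\tag{10}$$
If $|T_n|=O(K_n)$, the left side is $O(K_n^2)$ and hence uniformly integrable. Moreover, for every Lipschitz function $\phi$,
$$\frac\lambda2\,\mathbb E\Big(\phi(B)+\frac Z\lambda\Big)^2=A+\frac\lambda2\,\mathbb E\Big(\phi(B)+\frac{\theta B}{f_0}\Big)^2.\tag{11}$$

*Step 4: lower bounds.* The symmetrization in the proof of Theorem 2 does not use log-concavity, so it suffices to consider anonymous generalized medians. Define the non-increasing function
$$g_n(t)=\frac{\#\{j:a_j>\bar y+t/\sqrt n\}-np}{\sqrt n}.$$
By (3), $T_n\le t$ exactly when $(N(\bar y+t/\sqrt n)-np)/\sqrt n\ge g_n(t)$. Let
$$\phi_n(b)=\min\{t:\ b+f_0t\ge g_n(t)\}.$$
This function is non-increasing and $1/f_0$-Lipschitz. By (9), the projections of $T_n$ and of $\phi_n(B_n)$ onto any fixed bounded interval differ by $o_P(1)$.

Pass to a subsequence along which the regret tends to its lower limit. If $|\phi_n(0)|\to\infty$ along a further subsequence, then $|T_n|\to\infty$ in probability, and the regret diverges by (8). Otherwise, the Arzelà–Ascoli theorem gives a subsequence along which $\phi_n\to\phi$ locally uniformly. By (10) and Fatou's lemma, the lower limit of the regret is at least the value (11).

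Put $G(b)=\phi(b)+\theta b/f_0$. Since $\phi$ is $1/f_0$-Lipschitz,
$$|G(b)-G(b')|\ge\frac{\max\{\theta-1,0\}}{f_0}\,|b-b'|.$$
For an independent copy $\tilde B$ of $B$, we have $\mathbb E\,G(B)^2\ge\frac12\mathbb E(G(B)-G(\tilde B))^2$. So the value (11) is at least $\kappa$.

For percentile mechanisms, $\phi$ is affine with slope $-1/f_0$. The same argument then gives the lower bound $A+D(\theta-1)^2$.

*Step 5: upper bounds.* For $y\in[0,1)$, both mechanisms in the statement satisfy
$$M_n\le y\iff F_n(y)\ge p-s(y-\bar y).$$
Here $s=0$ for the percentile mechanism and $s=f_0(1-\theta)/\theta$ for the other.

The ratio $|F(y)-p|/|y-\bar y|$ is bounded below by a positive constant on $[0,1]\setminus\{\bar y\}$, so $|T_n|=O(K_n)$. By (9), $T_n=-B_n/(f_0+s)+o_P(1)$. Equations (10) and (11) give the limits $A+D(\theta-1)^2$ and $A$, respectively.

The fixed location has $T_n=0$, and hence limiting regret $\sigma^2/(2\lambda)$. In particular, by Step 1, every sequence of mechanisms with bounded regret has expected SW equal to $n(q-\mathcal W(\bar y))+o(n)$. This gives the approximation ratio. ∎

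### Proof of Theorem 6

*The mechanism.* Choose $\beta<1$ and $\eta>0$ with $\frac12+q+2\eta<\beta$. Let $b=F^{-1}(\beta)$ and $N_0=\lfloor n(\beta-\eta)\rfloor$. Define
$$J(N)=\Big\lceil\frac n2+\eta\big(\max\{N,N_0\}-n\beta\big)\Big\rceil,\qquad M_n(\vec x)=x_{(J(N(b)))}.$$
The function $J$ is non-decreasing, has steps of size at most $1$, and is constant for $N\le N_0$. For large $n$, we have $1\le J(N)\le N_0-k$ for all $0\le N\le n$.

*Incentives.* Fix an agent $i$. Let $w_1\le\dots\le w_{n-1}$ be the positions of the others, and let $j$ be the rank used when $i$ reports truthfully.

A misreport that leaves the rank unchanged is unprofitable, since $\mathcal{PM}_j$ is truthful. A misreport that changes the rank must cross $b$, and at least $N_0$ of the other agents must lie in $[0,b]$. There are two cases.

- If $x_i\le b<x_i'$, the rank becomes $j-1$ and the facility is placed at $w_{j-1}$. Under $\mathcal{PM}_j$, agent $i$ could obtain this location by reporting $0$. So it is no improvement.
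- If $x_i'\le b<x_i$, the rank becomes $j+1$ and the facility is placed at some $y'\le w_{j+1}$. The $k$ agents at $w_{j+1},\dots,w_{j+k}$ lie in $[y',b]$, so they are all closer to $y'$ than $i$. Agent $i$ is not served.

Hence $M_n$ is ex post truthful.

*Regret.* We have $|J(N(b))-n/2|\le\sqrt n\,K_n$, so $|T_n|=O(K_n)$. With probability tending to one, $N(b)\ge N_0$. By (9),
$$T_n=\frac{\eta\,\mathbb G_n(b)-B_n}{f_0}+o_P(1).$$
Let $B'$ be the Gaussian limit of $\mathbb G_n(b)$, taken jointly with $(Z,B)$. Since $\tau=0$ and $b>y_+$,
$$\mathbb E[ZB']=0,\qquad \mathbb E[BB']=\frac{1-\beta}2,\qquad \mathbb E[B'^2]=\beta(1-\beta).$$
By (10) and uniform integrability, the regret converges to
$$A+D(\theta-1)^2-\frac{\lambda}{2f_0^2}\,\eta\,(1-\beta)(1-\eta\beta),$$
which is strictly smaller than $A+D(\theta-1)^2$. ∎
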